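# Minimax Detection of Changes in Large Cross-Covariance Matrices of Arbitrary Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An fMRI study of neuroplasticity asks whether training has changed the voxel-to-voxel cross-covariance matrix of the two hemispheres. This paper finds the order of the smallest detectable change. The hemispheres contain $p_1\le p_2$ voxels, and each voxel has $m$ wavelet coefficients in total, observed in independent Gaussian noise of known variance $\epsilon^2$. No sparsity, boundedness or spectral condition is imposed on the signals. It is proved that the minimax squared separation from the hypothesis of no change, in Euclidean distance, has order
$$\epsilon^2\big[(rm)^{1/2}(p_1p_2)^{1/4}+(rp_2)^{1/2}\big],\qquad r=\min(p_1,m),$$
in all dimensions and without logarithmic factors. The solution has three parts: (i) an explicit test weighted by ridge operators whose ridge may be negative; (ii) a bound on the distance to the set of signals with a given cross-covariance; (iii) a lower bound obtained by conditioning on one hemisphere. The same method gives the minimax rate for testing whether two point configurations, observed in white Gaussian noise, agree up to an orthogonal transformation. For $p_1=p_2\ge 2m$ and large $m$, the likelihood ratio test with a fixed critical value loses a factor of order at least $m^{1/2}$.

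**Keywords:** Composite hypothesis; Confidence set; Large-p-small-n; Minimax testing; Procrustes distance; Wavelet

## Introduction

Learning changes the way in which parts of the brain work together. In a typical experiment a resting subject is scanned, trained on a motor task, and scanned again. Efromovich and Smirnova [1] proposed to analyze such data without averaging over regions. They modeled each voxel by a nonparametric regression and used wavelet coefficients to estimate all inner products between signals in the right and left hemispheres. Their theory concerns thresholding and entrywise confidence intervals, while the evidence for a change comes from comparing the estimated matrices.

This leaves open how large a change must be before any method can detect it. The difficulty lies in the null hypothesis. Resting signals do not repeat themselves, so two sessions may have entirely different signals and the same cross-covariance matrix. The null set is cut out by $p_1p_2$ quadratic equations, and it is unbounded, nonconvex and singular.

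Two approaches come to mind. One is to check whether some simultaneous confidence interval excludes zero. The other is the likelihood ratio test, whose irregular behavior at singular points is known in fixed dimension [2]. We show that neither is rate-optimal. We then construct a test that is rate-optimal for all $p_1,p_2,m$, whether the rows of the matrix are sparse or dense.

Let us review the closest results. A linear hypothesis with $N$ constraints has squared separation of order $\epsilon^2N^{1/2}$ [3], and convex hypotheses are studied in [4]. Comminges and Dalalyan [5] treat a hypothesis given by one quadratic functional, possibly indefinite, over smoothness ellipsoids. This corresponds to a single pair of voxels. Tests and lower bounds for large cross-covariances of independent, identically distributed vectors can be found in [6,7]. There the signals are random and separation is measured by the Frobenius norm of the matrix. Estimation of a noisy configuration up to an orthogonal transformation is studied in [8]. We know of no earlier determination of the separation rate for the matrix hypotheses considered here.

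Several ingredients have predecessors. Making independent copies of Gaussian data by adding noise is a standard device [9]. Negative ridge parameters appear in high-dimensional prediction [10]. Replacing a distance between matrices by a weighted quadratic form is used in quantum state certification [11], where the weights come from a known reference state. Formula (3) below is Helstrom's expression for the error of quantum discrimination [12], and Cheng and Liu [13] bound it by a trace harmonic mean. Lemma 2 is a bound of the same kind for an arbitrary target matrix.

The paper is organized as follows. Section Methods and Theory contains the model, the test and four theorems. Section fMRI Application explains how two sessions fit the model, and Section Results discusses the rates. All proofs are in the Appendix.

## Methods and Theory

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\preceq$ for the positive semidefinite order. Further, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $A\otimes B$ is the operator $Q\mapsto AQB^T$.

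Let the rows of the $p_i\times m$ matrix $\Theta_i$ contain the wavelet coefficients of the filtered signals in hemisphere $i$. We observe
$$X_i=\Theta_i+\epsilon Z_i,\qquad i=1,2, \tag{1}$$
where $\epsilon>0$ is known and $\Theta=(\Theta_1,\Theta_2)$ is arbitrary. By Parseval's identity the cross-covariance matrix is $\Sigma=\Theta_1\Theta_2^T$. We label the hemispheres so that $p_1\le p_2$. The rank of $\Sigma$ is then at most $r=\min(p_1,m)$. Two assumptions on the noise are considered.

**Assumption A.** The entries of $Z_1,Z_2$ are independent standard normal variables.

**Assumption B.** The $2m$ columns of $Z_1,Z_2$ are independent centered Gaussian vectors with unknown, possibly different, covariance matrices $\preceq I$. Three *blanks* $B',B'',B'''$ are also observed. These are independent copies of $(\epsilon Z_1,\epsilon Z_2)$, independent of (1).

Assumption A is the sequence model of [1] with a common known noise level. It is a special case of Assumption B, because the blanks can then be simulated.

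We test $\Sigma=\Sigma_0$ for a given $\Sigma_0$ of rank at most $r$. The size of a departure is the least energy needed to alter the signals so that the hypothesis holds:
$$d^2(\Theta,\Sigma_0)=\inf\Big\{\sum_{i=1}^2\big\|[\Theta_i,0]-\Theta_i^*\big\|_F^2:\ \Theta_1^*\Theta_2^{*T}=\Sigma_0\Big\}. \tag{2}$$
Any number of zero columns may be appended, so the altered signals need not lie in the filtered band. In the main case $\Sigma_0=0$ this freedom makes no difference, and $d$ is the ordinary Euclidean distance to the null set. With $A_i=\Theta_i^T\Theta_i$,
$$d^2(\Theta,0)=\min_{0\preceq\Pi\preceq I}\{\operatorname{tr}A_1(I-\Pi)+\operatorname{tr}A_2\Pi\}=\tfrac12\big(\operatorname{tr}A_1+\operatorname{tr}A_2-\|A_1-A_2\|_*\big). \tag{3}$$

Fix $\alpha\in(0,1/4]$. The *minimax squared separation* $\rho^2(\Sigma_0)$ is the infimum of those $t$ for which some test, possibly randomized, rejects with probability at most $\alpha$ whenever $\Sigma=\Sigma_0$, and with probability at least $1-\alpha$ whenever $d^2(\Theta,\Sigma_0)\ge t$. Under Assumption B this is required for every permitted noise distribution.

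Now let us construct the test. Set
$$\lambda_i=[m(p_i+m)]^{1/2},\qquad \Lambda_i=L\lambda_i,\qquad \omega=m(p_1p_2)^{1/2},$$
where $L\ge1$ is a constant. Choose units in which $3\epsilon^2=1$, and form
$$V_i=X_i+\sqrt2\,B_i',\qquad X_i^\pm=X_i-B_i'/\sqrt2\pm\sqrt{3/2}\,B_i''.$$
The three coefficient vectors are orthogonal and have squared length 3. Hence $V_i,X_i^+,X_i^-$ are independent, and each is distributed as $\Theta_i+Z_i$. The last two copies give unbiased estimates $\hat\Sigma^\pm=X_1^\pm(X_2^\pm)^T$.

The first copy is a pilot that supplies the weights. Define
$$R_i=V_i^TV_i-3(B_i''')^TB_i'''+\Lambda_iI,\qquad M_i=I-V_iR_i^{-1}V_i^T,$$
$$\mathcal R=\Lambda_1^{-1}R_1^2\otimes R_2+\Lambda_2^{-1}R_1\otimes R_2^2,$$
$$\mathcal W_1=M_1\otimes M_2,\qquad \mathcal W_2=(V_1\otimes V_2)\mathcal R^{-1}(V_1\otimes V_2)^T.$$
The test statistic is
$$T(\Sigma_0)=\big\langle\hat\Sigma^+-\Sigma_0,\ (\mathcal W_1+\mathcal W_2)(\hat\Sigma^--\Sigma_0)\big\rangle. \tag{4}$$
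If $R_1$ or $R_2$ is not positive definite, set $T=0$. Computing (4) requires only matrix products and the spectral decompositions of two $m\times m$ matrices.

The weights offset the variance created by strong signals, which depends on the unknown matrices $G_i=\Theta_i\Theta_i^T$. A pilot estimate of $G_i$ has error of order $p_i$ even when there is no signal, and this is too large if $p_i\gg m$. The blank in $R_i$ compensates for that error. Under Assumption A the average ridge in $M_i$ is $\Lambda_i-p_i$, which may be negative, and $M_i$ may be indefinite. Nevertheless, with high probability $M_i$ is positive on the subspace that carries the signal.

Let $(a_k,u_k)$ and $(b_l,v_l)$ be the eigenvalues and orthonormal eigenvectors of $G_1$ and $G_2$. The power of the test is governed by the scale-free quantity
$$\mathcal E(\Theta,\Sigma_0)=\sum_{k=1}^{p_1}\sum_{l=1}^{p_2}\frac{[u_k^T(\Sigma-\Sigma_0)v_l]^2}{\epsilon^4+\epsilon^2a_k/\lambda_1+\epsilon^2b_l/\lambda_2}.$$

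**Theorem 1.** *Let Assumption A or B hold. There are constants $L,C_1,C_2$, depending only on $\alpha$, such that the set*
$$\mathcal S=\{\Sigma_0:\ \operatorname{rank}\Sigma_0\le r,\ T(\Sigma_0)\le C_1\omega\}$$
*has the following properties for all $p_1,p_2,m$ and $\Theta$.*

*(a) It contains $\Sigma$ with probability at least $1-\alpha$.*

*(b) Any fixed $\Sigma_0$ with $\mathcal E(\Theta,\Sigma_0)\ge C_2\omega$ lies outside it with probability at least $1-\alpha$.*

The next theorem is the main result. Put
$$\psi=(rm)^{1/2}(p_1p_2)^{1/4}+(rp_2)^{1/2}.$$

**Theorem 2.** *Let Assumption A or B hold. There are an absolute constant $c>0$ and a constant $C=C(\alpha)$ such that the following holds for all $p_1\le p_2$ and $m$.*

*(a) If $\operatorname{rank}\Sigma_0\le r$, then $\rho^2(\Sigma_0)\le C\epsilon^2\psi$. The test that rejects when $T(\Sigma_0)>C_1\omega$ attains this bound.*

*(b) If $\operatorname{rank}\Sigma_0\le r/2$, and in particular if $\Sigma_0=0$, then $\rho^2(\Sigma_0)\ge c\epsilon^2\psi$.*

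One may also ask whether any covariance has changed, including those within a hemisphere. For $p\times m$ matrices $\Phi,\Phi'$, the equality $\Phi\Phi^T=\Phi'\Phi'^T$ holds if and only if the Procrustes distance
$$d_P(\Phi,\Phi')=\min_{O\in O(m)}\|\Phi-\Phi'O\|_F$$
is zero.

**Theorem 3.** *Let arbitrary $p\times m$ matrices $\Phi,\Phi'$ be observed with independent $N(0,\epsilon^2)$ errors in all entries, where $\epsilon$ is known. The minimax squared separation for testing $d_P=0$, measured by $d_P^2$, has order*
$$\epsilon^2\,pm\,(p+m)^{-1/2}$$
*for all $p$ and $m$, with constants depending only on $\alpha$.*

The last theorem concerns the two approaches mentioned in the Introduction.

**Theorem 4.** *Let Assumption A hold, $p_1=p_2=p$ and $\Sigma_0=0$. In each part, $t$ is any nonrandom critical value that gives level $\alpha$ over the whole null set.*

*(a) The likelihood ratio test rejects when $d^2(X,0)>t$. There are absolute constants $c>0$ and $m_0$ such that, if $p\ge2m$ and $m\ge m_0$, its power is below $1/2$ at some $\Theta$ with $d^2(\Theta,0)\ge c\,m^{1/2}\epsilon^2\psi$.*

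*(b) Let $p$ be even and $m\ge3$. Let $s_{kl}$ be the exact standard deviation of $(X_1X_2^T)_{kl}$. The oracle rule that rejects when $\max_{k,l}|(X_1X_2^T)_{kl}|/s_{kl}>t$ has power below $1/2$ at points $\Theta$ with arbitrarily large $d(\Theta,0)$.*

## fMRI Application

To compare sessions before and after training, place their coefficients side by side and reverse one sign:
$$\Theta_1=[\Theta_1^{\rm post},\Theta_1^{\rm pre}],\qquad \Theta_2=[\Theta_2^{\rm post},-\Theta_2^{\rm pre}].$$
Doing the same with the data gives model (1) with $\Sigma=\Sigma^{\rm post}-\Sigma^{\rm pre}$. Thus "no change" is the hypothesis $\Sigma=0$, and $\mathcal S$ is a confidence set for the change. No relation between the signals of the two sessions is assumed.

In the experiment analyzed in [1], 256 time points per session are used. The retained scales 3, 4 and 5 contain 56 coefficients, so $m=112$ for two sessions. The discarded scales 1 and 2 contain 192 coefficients per session, which exceeds the $3\cdot56=168$ needed for the blanks.

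Suppose that these two scales carry no signal, and that the noise is Gaussian, white in time, and independent between hemispheres and sessions. Then Assumption B holds with $\epsilon^2$ equal to any known bound on the operator norms of the spatial covariances of the coefficient errors. These covariances may otherwise be unknown and may differ between sessions. No data are reanalyzed here.

## Results

Theorem 2 gives the following rates.

| Design | Order of $\rho^2(0)/\epsilon^2$ |
|---|---|
| One pair of voxels | $m^{1/2}$ |
| One seed voxel and $p$ target voxels | $m^{1/2}p^{1/4}+p^{1/2}$ |
| $p_1=p_2=p\le m$ | $p\,m^{1/2}$ |
| $p_1=p_2=p\ge m$ | $m\,p^{1/2}$ |

The second term of $\psi$ is the classical rate for $rp_2$ linear constraints. It dominates only when $p_2\ge p_1m^2$. Otherwise the hardest alternatives are weak signals spread over many unknown directions. For $p_1=p_2=m$ there are $N=2m^2$ parameters, and the rate is $N^{3/4}$ in place of the classical $N^{1/2}$.

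For equal hemispheres the detectable energy per voxel has order $\epsilon^2m(p+m)^{-1/2}$. Hence testing all $p^2$ pairs needs no more energy per voxel, in order, than testing one pair. Additional voxels begin to help when their number exceeds the number of coefficients.

The proof of Theorem 4 shows why the classical tests fail. Strong null signals force a critical value on the likelihood ratio test that is too high for weak signals. Entrywise intervals are widened by a strong component common to a hemisphere, although a change in other components remains detectable.

## Conclusions

In the Gaussian sequence model, the smallest detectable change of a cross-covariance matrix has been determined up to constants, with no restriction on the signals or the dimensions. An explicit test attains it. Given noise-only observations and a bound on the noise level, the test also tolerates unknown spatial correlation within each hemisphere.

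The constants have not been optimized for practical calibration. Theorem 1(b) concerns each fixed false matrix and does not bound the diameter of $\mathcal S$. Equality of normalized cross-correlations between sessions is a different hypothesis and is not treated.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. In the upper bounds they may depend on $\alpha$ and on $L=L(\alpha)$. We use three standard facts.

**(F1)** If a $p\times m$ matrix $Z$ has independent centered Gaussian columns with covariances $\preceq I$, then with probability at least $1-2e^{-t}$,
$$\|Z^TZ-\mathbb EZ^TZ\|\le C\big(\sqrt{p(m+t)}+m+t\big),$$
where $C$ is absolute. Indeed, $Zx$ is Gaussian with covariance $\preceq I$ for every unit vector $x$. Apply Bernstein's inequality to $\|Zx\|^2$ on a $1/4$-net with at most $9^m$ points [14].

**(F2)** If $\Gamma$ is a $p\times h$ standard Gaussian matrix and $p\ge2h$, then $\Gamma^T\Gamma\succeq(p/25)I$ with probability at least $1-e^{-p/250}$. This follows from $\mathbb P\{s_{\min}(\Gamma)<\sqrt p-\sqrt h-t\}\le e^{-t^2/2}$; see [14].

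**(F3)** For $k\ge3$ the group $SO(k)$, with the metric induced by the Frobenius inner product, has Ricci curvature $(k-2)/4$. Let a probability measure have density proportional to $e^f$ with respect to Haar measure. If the Hessian of $f$ is at most $(k-2)/4-\kappa$ with $\kappa>0$, then every $\ell$-Lipschitz function $g$ satisfies
$$\operatorname{Var}g\le\ell^2/\kappa,\qquad \mathbb Ee^{g-\mathbb Eg}\le e^{\ell^2/(2\kappa)}.$$
The same holds for products of such measures. This is the Bakry–Émery criterion combined with Herbst's argument [15,16].

### Proof of (3)

Suppose $\Theta_1^*\Theta_2^{*T}=0$, and let $\Pi^*$ be the projection onto the row space of $\Theta_1^*$. Then $\Theta_1^*(I-\Pi^*)=0$ and $\Theta_2^*\Pi^*=0$. The cost in (2) is therefore at least $\operatorname{tr}A_1(I-\Pi)+\operatorname{tr}A_2\Pi$, where $\Pi$ is the leading $m\times m$ block of $\Pi^*$.

Over $0\preceq\Pi\preceq I$ this expression is minimized by the projection $P$ onto the positive eigenspace of $A_1-A_2$, which gives the last expression in (3). The pair $(\Theta_1P,\Theta_2(I-P))$ attains this cost without additional columns. ∎

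In particular,
$$A_1\succeq A,\quad A_2\succeq A\quad\Longrightarrow\quad d^2(\Theta,0)\ge\operatorname{tr}A, \tag{5}$$
and $d^2(\Theta,0)=\operatorname{tr}A_2$ if $A_1\succeq A_2$.

### Proof of Theorem 1

Take $3\epsilon^2=1$. With $k_i=\min(p_i,m)$ we have
$$\Lambda_i\ge m,\qquad p_i+m\le\Lambda_i^2/m,\qquad k_i\Lambda_i^2\le2L^2p_im^2. \tag{6}$$

**Lemma 1.** *Fix a hemisphere and omit its index. Let $E\subset\mathbb R^p$ be a nonrandom subspace of dimension at most $2m$ that contains the columns of $\Theta$, and let $P$ be the projection onto $E$. Put $S=PV$ and $H=R-S^TS$. Regard $F=SS^T/\Lambda$ and $N=PMP$ as operators on $E$. If $L=L(\alpha)$ is large enough, then with probability at least $1-\alpha/4$:*

*(a) $\Lambda I/2\preceq H\preceq2\Lambda I$, and on $E$ we have $N\succeq\frac12(I+F)^{-1}$ and $I+F\preceq2(I+G/\Lambda)$.*

*(b) For all $x\in E$, $\|\Theta^TMx\|^2\le4\Lambda\,x^TNx$ and $\|Mx\|^2\le C(\Lambda/m)\,x^TNx$.*

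*(c) $\|VR^{-1}V^T\|\le C\Lambda/m$ and $\|R^{-1}V^T\Theta\|^2\le8$.*

*(d) $\|M\|_F^2\le Cp$, $\ \|M\Theta\|_F^2\le Cpm$ and $\|\Theta^TM\Theta\|_F^2\le Cpm^2$.*

*Proof.* Write $V=\Theta+Z$, $Z_\perp=(I-P)Z$ and $\tilde Z=\sqrt3B'''$. The matrices $Z$ and $\tilde Z$ have the same distribution. Apply (F1) to both of them, and to $PZ$ in a basis of $E$. For large $L$, with probability at least $1-\alpha/4$,
$$\|Z^TZ-\tilde Z^T\tilde Z\|\le\Lambda/4,\qquad\|PZ\|^2\le\Lambda/4,\qquad\|Z\|^2\le C(p+m)\le C\Lambda^2/m.$$
We work on this event. Since $H=\Lambda I+Z^TZ-\tilde Z^T\tilde Z-Z^TPZ$, the bounds on $H$ follow. In particular $R\succeq\Lambda I/2$.

The Woodbury identity gives, on $E$,
$$N=I-SR^{-1}S^T=(I+SH^{-1}S^T)^{-1},\qquad R^{-1}S^T=H^{-1}S^TN.$$
Thus $I+F/2\preceq N^{-1}\preceq I+2F$. From $S=\Theta+PZ$ we get $SS^T\preceq2G+\Lambda I/2$, which completes (a). We also get $G\preceq2SS^T+\Lambda I/2\preceq4\Lambda N^{-1}$ on $E$, that is,
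$$\|N^{1/2}\Theta\|^2\le4\Lambda. \tag{7}$$
Because $SH^{-1}S^T\preceq N^{-1}$, every $x\in E$ satisfies
$$\|R^{-1}S^Tx\|^2\le(2/\Lambda)\,x^TNSH^{-1}S^TNx\le(2/\Lambda)\,x^TNx. \tag{8}$$

For $x\in E$ we have the orthogonal decomposition $Mx=Nx-Z_\perp R^{-1}S^Tx$. Hence $\Theta^TMx=\Theta^TNx$, and (7) gives the first part of (b). By (8) and $N\preceq I$,
$$\|Mx\|^2\le(1+2\|Z\|^2/\Lambda)\,x^TNx,$$
which gives the second part.

Next, $V^TV=S^TS+Z_\perp^TZ_\perp$ yields $\|VR^{-1/2}\|^2\le1+2\|Z\|^2/\Lambda\le C\Lambda/m$. Since $V^T\Theta=S^T\Theta$, inequalities (7) and (8) give the rest of (c).

Finally, $V$ and $\Theta$ have rank at most $k=\min(p,m)$. By (b), (c) and (7), the three quantities in (d) are at most $2p+Ck\Lambda^2/m^2$, $Ck\Lambda^2/m$ and $16k\Lambda^2$. Now use (6). ∎

Fix $\Sigma_0$ of rank at most $r$ and put $\Delta=\Sigma-\Sigma_0$. Let $E_1$ be spanned by the columns of $\Theta_1$ and $\Sigma_0$, and $E_2$ by those of $\Theta_2$ and $\Sigma_0^T$. Then $\Delta\in E_1\otimes E_2$. The conclusions of Lemma 1 hold for both hemispheres with probability at least $1-\alpha/2$. We condition on values of $V_i,B_i'''$ in this event.

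*The mean.* The conditional mean of $T$ is $\mu=\mu_1+\mu_2$, where
$$\mu_1=\langle\Delta,(N_1\otimes N_2)\Delta\rangle\ge0,\qquad \mu_2=\langle S_1^T\Delta S_2,\ \mathcal R^{-1}(S_1^T\Delta S_2)\rangle\ge0.$$
Put $\bar R_i=S_i^TS_i+\Lambda_iI$. Lemma 1(a) gives $R_i\preceq2\bar R_i$ and $R_i^2\preceq2(S_i^TS_i)^2+2H_i^2\preceq8\bar R_i^2$. Hence $\mathcal R\preceq16\bar{\mathcal R}$, where $\bar{\mathcal R}$ is defined like $\mathcal R$ with $\bar R_i$ in place of $R_i$.

Expand $\Delta$ in the product of the eigenbases of $F_1$ and $F_2$. We find that $\mu$ is at least a weighted sum of the squared coordinates. The weight corresponding to eigenvalues $x,y$ is
$$\frac1{4(1+x)(1+y)}+\frac{xy}{16(1+x)(1+y)(2+x+y)}\ \ge\ \frac1{16(2+x+y)}.$$
By Lemma 1(a) and $L\ge1$, on $E_1\otimes E_2$,
$$(I+F_1)\otimes I+I\otimes(I+F_2)\preceq4\,(I+G_1\otimes I/\lambda_1+I\otimes G_2/\lambda_2).$$
The operator on the right leaves $E_1\otimes E_2$ invariant. Inverting the inequality gives
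$$\mu\ge c\,\mathcal E(\Theta,\Sigma_0). \tag{9}$$

*The variance.* The errors $\hat\Sigma^\pm-\Sigma$ are independent and distributed as $\Theta_1Z_2^T+Z_1\Theta_2^T+Z_1Z_2^T$. These three terms are centered and uncorrelated. The covariance operator of each error is therefore dominated by
$$\mathcal C=G_1\otimes I+I\otimes G_2+mI.$$
For self-adjoint $\mathcal W$ and $0\preceq\mathcal C'\preceq\mathcal C$ one has $\operatorname{tr}(\mathcal W\mathcal C')^2\le\operatorname{tr}(\mathcal W\mathcal C'\mathcal W\mathcal C)\le\operatorname{tr}(\mathcal W\mathcal C)^2$. So the part $T_j$ of $T$ that involves $\mathcal W_j$ satisfies
$$\operatorname{Var}T_j\le2\langle\Delta,\mathcal W_j\mathcal C\mathcal W_j\Delta\rangle+\operatorname{tr}(\mathcal W_j\mathcal C)^2. \tag{10}$$

For $j=1$,
$$\mathcal W_1\mathcal C\mathcal W_1=M_1G_1M_1\otimes M_2^2+M_1^2\otimes M_2G_2M_2+mM_1^2\otimes M_2^2.$$
Lemma 1(b) bounds each factor as a quadratic form on $E_i$. The first term in (10) is thus at most $C(\Lambda_1\Lambda_2/m)\mu_1$. Denote the three quantities in Lemma 1(d) by $x_i,y_i,z_i$. The second term equals
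$$z_1x_2+x_1z_2+m^2x_1x_2+2y_1y_2+2m(y_1x_2+x_1y_2)\le C\omega^2.$$

For $j=2$, dropping one summand of $\mathcal R$ gives
$$0\preceq\mathcal W_2\preceq\Lambda_1\,V_1R_1^{-2}V_1^T\otimes V_2R_2^{-1}V_2^T.$$
By Lemma 1(c) and $R_1\succeq\Lambda_1I/2$, both $\|(\Theta_1\otimes I)^T\mathcal W_2(\Theta_1\otimes I)\|$ and $m\|\mathcal W_2\|$ are at most $C\Lambda_1\Lambda_2/m$. Dropping the other summand gives the same bound with $I\otimes\Theta_2$. Therefore
$$\|\mathcal W_2^{1/2}\mathcal C\mathcal W_2^{1/2}\|\le C\Lambda_1\Lambda_2/m.$$
The first term in (10) is then at most $C(\Lambda_1\Lambda_2/m)\mu_2$. Since $\mathcal W_2$ has rank at most $k_1k_2$, the second is at most $Ck_1k_2\Lambda_1^2\Lambda_2^2/m^2\le C\omega^2$, by (6).

Relation (6) also gives $\Lambda_1\Lambda_2/m\le C\omega$. Altogether,
$$\operatorname{Var}T\le C(\omega^2+\omega\mu).$$

If $\Sigma_0=\Sigma$, then $\mu=0$, and Chebyshev's inequality bounds the conditional probability of $T>C_1\omega$ by $\alpha/2$ for large $C_1$. If $\mathcal E\ge C_2\omega$ with $C_2$ large, then (9) gives $\mu\ge cC_2\omega\ge2C_1\omega$. The conditional probability of $T\le C_1\omega$ is then at most $4C(\omega^2+\omega\mu)/\mu^2\le\alpha/2$. Adding the probability $\alpha/2$ of the excluded event proves both assertions. ∎

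### Proof of Theorem 2(a)

From now on we rescale to $\epsilon=1$.

**Lemma 2.** *If $\operatorname{rank}\Sigma_0\le r$ and $\mathcal E=\mathcal E(\Theta,\Sigma_0)$, then*
$$d^2(\Theta,\Sigma_0)\le2\mathcal E/\lambda_1+2(2r\mathcal E)^{1/2}.$$

*Proof.* Let $W$ solve
$$W+G_1W/\lambda_1+WG_2/\lambda_2=\Sigma_0-\Sigma.$$
Then $W\in E_1\otimes E_2$, so $\operatorname{rank}W\le2r$. Put $D_1=W\Theta_2/\lambda_2$ and $D_2=W^T\Theta_1/\lambda_1$. We have
$$\mathcal E=\langle W,\Sigma_0-\Sigma\rangle=\|W\|_F^2+\lambda_2\|D_1\|_F^2+\lambda_1\|D_2\|_F^2.$$
By the singular value decomposition, $W=W_1W_2^T$ with $\|W_1\|_F^2=\|W_2\|_F^2=\|W\|_*$. Set
$$\Theta_1^*=[\Theta_1+D_1,\ D_1,\ W_1],\qquad\Theta_2^*=[\Theta_2+D_2,\ -D_2,\ W_2].$$
The terms $D_1D_2^T$ cancel, and $\Theta_1^*\Theta_2^{*T}=\Sigma+D_1\Theta_2^T+\Theta_1D_2^T+W=\Sigma_0$. The cost in (2) is $2(\|D_1\|_F^2+\|D_2\|_F^2+\|W\|_*)$. It remains to use $\lambda_1\le\lambda_2$ and $\|W\|_*\le(2r)^{1/2}\|W\|_F$. ∎

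Now $\omega/\lambda_1\le(rp_2)^{1/2}$ and $(r\omega)^{1/2}=(rm)^{1/2}(p_1p_2)^{1/4}$. Hence $d^2\ge C\psi$ with $C$ large forces $\mathcal E\ge C_2\omega$, and Theorem 1 applies. ∎

### Proof of Theorem 2(b)

It suffices to work under Assumption A. The letter $\Gamma$, with any decoration, denotes a standard Gaussian matrix, and different such matrices are independent. We use $\mathrm{TV}\le\frac12(\chi^2)^{1/2}$. For a mixture, $1+\chi^2$ is the expected inner product of the likelihood ratios of two independently drawn components.

The first lemma says that it is hard to tell whether two weak hemispheres use the same half of the coefficient space or opposite halves.

**Lemma 3.** *Let $m=2h\ge4$, and let $P$ be a uniformly distributed projection of rank $h$ in $\mathbb R^m$. Put $\Theta_1=\delta_1^{1/2}\Gamma_1P$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of $(X_1,X_2)$ when*
$$\Theta_2=\delta_2^{1/2}\Gamma_2P\qquad\text{and}\qquad\Theta_2=\delta_2^{1/2}\Gamma_2(I-P),$$
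*respectively. Under $\mathbb Q$, let $X_1$ have the same marginal law, and let $X_2$ be independent of it with independent $N(0,1+\delta_2/2)$ entries. For every $\eta>0$ there is $c_\eta>0$ such that $\mathrm{TV}(\mathbb P_\pm,\mathbb Q)\le\eta$ whenever*
$$\max\{\delta_1,\ p_1\delta_1^2/m,\ p_2\delta_2^2,\ p_1p_2\delta_1^2\delta_2^2,\ p_2m\delta_2^4\}\le c_\eta. \tag{11}$$

*Proof.* Write $J=2P-I=OJ_0O^T$, where $J_0=\operatorname{diag}(I_h,-I_h)$ and $O$ is Haar distributed on $SO(m)$. Given $P$, we may write $X_1=\Gamma(I+\delta_1P)^{1/2}$. Since $\operatorname{tr}J=0$, the posterior density of $O$ given $X_1$ is proportional to $\exp\langle D,J\rangle$, where
$$D=\frac{\delta_1}{4(1+\delta_1)}(X_1^TX_1-p_1I).$$

For $\delta_1\le1$, in both the operator and the Frobenius norm, $X_1^TX_1-p_1I$ differs from $p_1\delta_1P$ by at most twice the norm of $\Gamma^T\Gamma-p_1I$. Use (F1), the identity $\mathbb E\|\Gamma^T\Gamma-p_1I\|_F^2=p_1m(m+1)$, and the first two conditions in (11). For small $c_\eta$ they show that, with probability at least $1-\eta/2$,
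$$\|D\|\le m/64,\qquad\|D\|_F\le C_\eta\,\delta_1m\sqrt{p_1}. \tag{12}$$
Fix $X_1$ satisfying (12).

Along a geodesic $e^{sK}O$, with $K$ skew-symmetric and $\|K\|_F=1$, the first two derivatives of $J$ are $KJ-JK$ and $K^2J-2KJK+JK^2$. The first has Frobenius norm at most 2, and the second has nuclear norm at most 4. Hence the Hessian of $\langle D,J\rangle$ is at most $m/16$. So (F3) holds with $\kappa=m/16$ for every measure $\pi_t\propto\exp(t\langle D,J\rangle)$, $0\le t\le1$.

Let $\bar J$ be the posterior mean of $J$. The Haar mean of $J$ is zero, so for every matrix $Q$,
$$\langle Q,\bar J\rangle=\int_0^1\operatorname{Cov}_{\pi_t}\big(\langle Q,J\rangle,\langle D,J\rangle\big)\,dt\le\frac{64}m\|Q\|_F\|D\|_F.$$
Thus $\|\bar J\|_F^2\le C_\eta p_1\delta_1^2$. For independent posterior draws $J,J'$, the function $\langle J,J'\rangle$ has mean $\|\bar J\|_F^2$ and is $(8m)^{1/2}$-Lipschitz. By (F3),
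$$\mathbb E\exp(s\langle J,J'\rangle)\le\exp(C_\eta sp_1\delta_1^2+64s^2),\qquad s\ge0. \tag{13}$$

Given $J$ and $X_1$, the rows of $(1+\delta_2/2)^{-1/2}X_2$ are independent $N(0,I\pm\beta J)$ vectors, where $\beta=\delta_2/(2+\delta_2)$. Gaussian integration shows that the conditional divergence from $\mathbb Q$ satisfies
$$1+\chi^2=\mathbb E\det(I-\beta^2JJ')^{-p_2/2}.$$
The matrix $JJ'$ is orthogonal and $\beta^2\le1/2$. The power series of the logarithm therefore gives
$$-\log\det(I-\beta^2JJ')\le\beta^2\langle J,J'\rangle+m\beta^4.$$
Taking $s=p_2\beta^2/2$ in (13), we obtain
$$\log(1+\chi^2)\le C_\eta p_1p_2\delta_1^2\delta_2^2+(p_2\delta_2^2)^2+p_2m\delta_2^4.$$
For small $c_\eta$ the conditional total variation distance is at most $\eta/2$. Averaging over $X_1$ completes the proof. ∎

The second lemma says that a weak rotated copy of a signal looks like independent noise.

**Lemma 4.** *Let $k\le l$ and $q=k/l$. Let $U$ consist of the first $k$ columns of a Haar matrix from $SO(l)$, or from $O(l)$ if $l\le2$. Given $U$, take $h$ independent pairs*
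$$(\delta^{1/2}g+z,\ \delta^{1/2}Ug+z')\in\mathbb R^k\times\mathbb R^l,$$
*where $g,z,z'$ are independent standard Gaussian vectors. Under a reference law, let all coordinates be independent centered normal variables, with variance $v_1=1+\delta$ in $\mathbb R^k$ and $v_2=1+q\delta$ in $\mathbb R^l$. For every $\eta>0$ there is $c_\eta>0$ such that the mixture over $U$ is within $\eta$ of the reference law in total variation whenever*
$$\max\{\delta,\ h\delta^2q^{1/2},\ hkq\delta^4\}\le c_\eta. \tag{14}$$

*Proof.* Let $\phi_v$ be the $N(0,v)$ density. For $v\ge1$, completing the square gives
$$\int\frac{\phi_1(x-a)\phi_1(x-a')}{\phi_v(x)}dx=\frac v{\sqrt{2v-1}}\exp\Big\{\frac{vaa'-(v-1)(a^2+a'^2)/2}{2v-1}\Big\}.$$
Set
$$t_i=\frac{v_i^2}{2v_i-1},\qquad a_i=\frac{\delta v_i}{2v_i-1},\qquad e_i=\frac{\delta(v_i-1)}{2v_i-1}.$$
These numbers satisfy
$$t_1=1+e_1,\qquad a_1^2=e_1t_1,\qquad t_2=1+qe_2\le t_1,\qquad qa_2^2=e_2t_2. \tag{15}$$

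For an independent copy $U'$, put $Q=U^TU'$ and $K=a_1I+a_2Q$. The inner product of the likelihood ratios of one pair is
$$\zeta=t_1^{k/2}t_2^{l/2}\,\mathbb E_{g,g'}\exp\{g^TKg'-(e_1+e_2)(\|g\|^2+\|g'\|^2)/2\}.$$
The expectation equals $\det[(1+e_1+e_2)^2I-KK^T]^{-1/2}$. By (15),
$$\zeta=t_2^{l/2}\det(I-F)^{-1/2},\qquad F=t_1^{-1}\big[a_1a_2(Q+Q^T)+a_2^2QQ^T-e_2^2I\big]-2e_2I.$$

Given $U$, we have $\mathbb EQ=0$ and $\mathbb EQQ^T=qI$. Hence (15) gives $\mathbb E\operatorname{tr}F\le-ke_2$, while $l\log t_2\le ke_2$. For small $\delta$ we also have $\|F\|\le1/2$ and $\|F\|_F^2\le C\delta^4(\|Q\|_F^2+kq^2)$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$2\log\zeta\le\operatorname{tr}F-\mathbb E\operatorname{tr}F+\|F\|_F^2.$$
Consequently
$$h\log\zeta\le f+Chkq\delta^4,\qquad f=b_1\operatorname{tr}Q+b_2(\|Q\|_F^2-kq),$$
with nonrandom $0\le b_1,b_2\le Ch\delta^2$.

For fixed $U$, the function $f$ is centered and $Ch\delta^2k^{1/2}$-Lipschitz in the Haar matrix that defines $U'$. If $l\ge3$, then (F3) gives $\mathbb Ee^f\le\exp(Ch^2\delta^4q)$. If $l\le2$, then $|f|\le Ch\delta^2$ and $q\ge1/2$. In both cases (14) makes $\chi^2=\mathbb E\zeta^h-1$ as small as required. ∎

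To prove $\rho^2\ge t$, it is enough to find two priors with the following properties. The first is supported by the null set, the second gives probability at least $3/4$ to $\{d^2\ge t\}$, and the resulting laws of the data are within $1/5$ in total variation. Indeed, a test with both errors at most $1/4$ would reject with probability at most $1/4$ under the first law and at least $9/16$ under the second. Below, $\eta=1/15$ and $\gamma>0$ is a sufficiently small absolute constant.

*Step 1: reduction to $\Sigma_0=0$.* Let $\Sigma_0$ have rank $k\le r/2$. After orthogonal transformations of the rows of $X_1$ and $X_2$, we have $\Sigma_0=\operatorname{diag}(D,0)$ with a positive diagonal $k\times k$ matrix $D$. Restrict attention to $\Theta_i=\operatorname{diag}(D^{1/2},\Theta_i')$. The hypothesis becomes $\Theta_1'\Theta_2'^T=0$, and discarding the first $k$ rows in (2) shows that $d(\Theta,\Sigma_0)\ge d(\Theta',0)$. The other observations carry no information about $\Theta'$.

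Each dimension is reduced by at most a half, so $\psi$ changes by a bounded factor. We may therefore assume $\Sigma_0=0$. By setting one column to zero, we may also assume that $m$ is even or equal to 1.

*Step 2: the term $(rp_2)^{1/2}$.* Under both priors let $\Theta_1$ have leading block $aI_r$ and zeros elsewhere. Under the null prior let $\Theta_2=0$. Under the alternative, fill the first $r$ columns of $\Theta_2$ with independent symmetric signs times $b$, where $b^2=\gamma(rp_2)^{-1/2}$, and let the other columns vanish. Then
$$1+\chi^2=\cosh(b^2)^{rp_2}\le e^{\gamma^2/2}.$$
For large $a$ we have $A_1\succeq A_2$, so $d^2=\gamma(rp_2)^{1/2}$.

This proves the theorem if $p_2\ge p_1m^2$, or if $m$ is bounded by an absolute constant. It remains to obtain the first term of $\psi$ when $p_2<p_1m^2$ and $m=2h$ is large. Put $q=p_1/p_2$. In both remaining cases the null prior is the one that defines $\mathbb P_-$ in Lemma 3. It satisfies $\Theta_1\Theta_2^T=0$ exactly.

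*Step 3: the case $m\le p_1$.* Take $\delta_i=\gamma(p_1p_2)^{1/4}/p_i$. The five quantities in (11) are
$$\gamma(p_2/p_1^3)^{1/4},\quad\gamma^2/(mq^{1/2}),\quad\gamma^2q^{1/2},\quad\gamma^4,\quad\gamma^4mp_1/p_2^2,$$
and each is at most $\gamma$. Thus $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\eta$. Under the prior that defines $\mathbb P_+$, fact (F2) shows that with probability at least $3/4$ both $A_1$ and $A_2$ dominate $\gamma(p_1p_2)^{1/4}P/25$. By (5), $d^2\ge\gamma m(p_1p_2)^{1/4}/50$, as required.

*Step 4: the case $p_1<m$.* Take $\delta_1=\gamma m^{-1/2}q^{-1/4}$ and $\delta_2=q\delta_1$. Then $\delta_1\le\gamma$ and $p_1\delta_1^2/m\le\gamma^2$. The other three quantities in (11) are
$$\gamma^2q^{1/2}p_1/m,\qquad\gamma^4p_1^2/m^2,\qquad\gamma^4q^2p_1/m.$$
Again $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\eta$.

For the alternative keep $\Theta_1=\delta_1^{1/2}\Gamma_1P$ and set $\Theta_2=U\Theta_1$, with an independent $U$ as in Lemma 4 for $k=p_1$ and $l=p_2$. Condition on $P$ and rotate the columns so that $P$ is a coordinate projection. The first $h$ columns of the data are then the pairs of Lemma 4 with $\delta=\delta_1$, and the others are pure noise. The corresponding reference law is exactly $\mathbb P_+(\cdot\mid P)$.

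Condition (14) holds because $h\delta_1^2q^{1/2}=\gamma^2/2$ and $hp_1q\delta_1^4\le\gamma^4/2$. So the alternative law is within $\eta$ of $\mathbb P_+$, and within $3\eta=1/5$ of $\mathbb P_-$. Under this prior $A_1=A_2$, and $d^2=\|\Theta_1\|_F^2$ is distributed as $\delta_1\chi^2_{p_1h}$. With probability at least $3/4$ it exceeds
$$c\,\delta_1p_1m=c\gamma\,(p_1m)^{1/2}(p_1p_2)^{1/4}.$$
This completes the proof. ∎

### Proof of Theorem 3

Add to the data, and subtract from it, one simulated copy of the noise. This gives two independent observations of $[\Phi,\Phi']$ with noise variance 2. After a sign change they follow model (1), with $\Theta_1=[\Phi,\Phi']$ and $\Theta_2=[\Phi,-\Phi']$. Here $\|A_1-A_2\|_*=4\|\Phi^T\Phi'\|_*$, so (3) gives
$$d^2(\Theta,0)=\|\Phi\|_F^2+\|\Phi'\|_F^2-2\|\Phi^T\Phi'\|_*=d_P^2(\Phi,\Phi').$$
Theorem 2(a), with dimensions $(p,p,2m)$, yields the upper bound.

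For the lower bound with $p\le3$, take $\Phi'=0$ and let $\Phi$ be either zero or a matrix of random signs scaled as in Step 2. This gives the bound $c(pm)^{1/2}$, which has the required order.

For $p\ge4$ we may assume that $p$ is even, by setting one row to zero. Put $\delta=\gamma(p+m)^{-1/2}$, and let $\mathbb Q_0$ be the law under which all observations are independent $N(0,1+\delta)$ variables.

Under the null prior take $\Phi=\delta^{1/2}\Gamma$ and $\Phi'=\Phi U^T$. Lemma 4, applied to the rows with $k=l=m$ and $h=p$, places the law of the data within $\eta$ of $\mathbb Q_0$.

Under the alternative take $\Phi=(2\delta)^{1/2}P\Gamma$ and $\Phi'=(2\delta)^{1/2}(I-P)\Gamma'$, where $P$ is a uniform projection of rank $p/2$ in $\mathbb R^p$. Apply Lemma 3 to the transposed data, with dimensions $(m,m,p)$ and $\delta_1=\delta_2=2\delta$. Condition (11) holds for small $\gamma$. So the second observed matrix may be replaced, at cost $\eta$, by independent white noise of variance $1+\delta$. A second application, with $\delta_1=0$ and $\delta_2=2\delta$, shows that the marginal law of the first matrix is within $\eta$ of such noise.

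The null and alternative laws are therefore within $3\eta=1/5$ of each other. Under the alternative $\Phi^T\Phi'=0$, so $d_P^2$ is distributed as $2\delta\chi^2_{pm}$. It exceeds $c\delta pm$ with probability at least $3/4$. ∎

### Proof of Theorem 4

(a) Take $\Theta_2=0$ and $\Theta_1^T\Theta_1=a^2I$, and let $a\to\infty$. With probability tending to one, $X_1^TX_1\succeq X_2^TX_2$, and then $d^2(X,0)=\|Z_2\|_F^2$. Hence $\mathbb P(\chi^2_{pm}>t)\le1/4$, and Chebyshev's inequality gives $t\ge pm-2(pm)^{1/2}$.

The following statements hold with probability tending to one as $m\to\infty$, uniformly in $p\ge2m$. Let $W=Z_1^TZ_1-Z_2^TZ_2$ and $h=\lfloor m/2\rfloor$. By (F1), $\|W\|\le C(pm)^{1/2}$. An off-diagonal $h\times h$ block of $W$ is distributed as $\Gamma^T\Gamma'$, with factors of size $2p\times h$. It is therefore distributed as $(\Gamma^T\Gamma)^{1/2}\Gamma''$, with $\Gamma''$ of size $h\times h$. By (F2), $\|W\|_F^2\ge cpm^2$, and so
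$$\|W\|_*\ge\|W\|_F^2/\|W\|\ge cm(pm)^{1/2}.$$
The variable $(\|Z_1\|_F^2+\|Z_2\|_F^2)/2$ has mean and variance $pm$. Thus (3) gives $d^2(Z,0)\le pm-2c_0m(pm)^{1/2}$ for an absolute $c_0>0$.

Now draw $\Theta_i=\delta^{1/2}\Gamma_i$ with $\delta=c_0(m/p)^{1/2}$. Then $X$ is distributed as $(1+\delta)^{1/2}Z$, so with probability tending to one
$$d^2(X,0)\le pm-c_0m(pm)^{1/2}<t.$$
By (F2) and (5), also with probability tending to one, $d^2(\Theta,0)\ge\delta pm/25\ge cm^{1/2}\psi$. Some $\Theta$ satisfying this inequality therefore has power below $1/2$.

(b) Let the rows of $\Theta_1$ be $(a,0,\pm b,0,\dots,0)$ and the rows of $\Theta_2$ be $(0,a,\pm b,0,\dots,0)$, with each sign used $p/2$ times in each matrix. By (3), $d^2(\Theta,0)=pb^2$ for every $a$. Moreover $s_{kl}^2=2a^2+2b^2+m$. As $a\to\infty$ with $b$ fixed, almost surely
$$(X_1X_2^T)_{kl}/s_{kl}\to\big[(Z_1)_{k2}+(Z_2)_{l1}\big]/\sqrt2.$$
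The limit of the maximal absolute value has a continuous distribution that does not depend on $b$. Since $b=0$ belongs to the null hypothesis, the limiting rejection probability is at most $\alpha$ for every $b$. Take $b$ arbitrarily large and then $a$ large enough. ∎
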